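# Mask First, Then Perturb: A Short Proof of the LDP-to-ULDP Transformation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-optimized Local Differential Privacy (ULDP) gives the protection of Local Differential Privacy (LDP) to sensitive values only. He, Zhu, Liu, Pan and Dong showed that their transformation, GLUTF, turns every LDP mechanism into a ULDP mechanism, preserves unbiased estimation, and preserves order-optimality when the LDP mechanism is pure. Their utility proof develops a theory of pure ULDP mechanisms and treats non-pure mechanisms separately. We give a shorter, self-contained proof that needs no such theory. We view GLUTF as a masking stage followed by an ordinary run of the LDP mechanism, and we condition on the first stage. For any unbiased aggregator, the Mean Squared Error (MSE) then splits exactly into the error of the LDP run and an explicit masking error. Both preservation properties follow from this decomposition. It also extends the preservation of order-optimality to non-pure mechanisms with an unbiased aggregator.

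## 1 Introduction

LDP [2] allows a server to estimate frequencies from data that users have randomized themselves. It protects all values equally, although often only some of them need protection. ULDP [3] allows the other values to be disclosed, which can reduce the error considerably.

He et al. [1] connected the two models through the General LDP-to-ULDP Transformation Framework (GLUTF). Their main result has three parts.

1. **Privacy.** GLUTF turns any $\varepsilon$-LDP mechanism into a ULDP mechanism with the same budget, provided that its disclosure parameter $z$ is at most an explicit threshold [1, Theorem 1].
2. **Unbiasedness.** An unbiased LDP estimator yields an unbiased ULDP estimator [1, Theorems 2, 5 and 7].
3. **Order-optimality.** A pure, order-optimal LDP mechanism yields an order-optimal ULDP mechanism [1, Theorem 6].

Most of their argument concerns the last two parts. They define pure ULDP mechanisms, compute the mean, variance and MSE of their estimators, and show that GLUTF preserves purity. They then compare the resulting formula term by term with the MSE formula for pure LDP [4]. Non-pure mechanisms require a second analysis, in which a covariance is neglected and order-optimality is not obtained. We know of no other proof of the transformation theorem.

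In this paper, we observe that the error of the LDP mechanism does not have to be recomputed after the transformation. In GLUTF, some non-sensitive users replace their value with a random sensitive one. Once these choices are fixed, the server is running the original LDP protocol on a fixed list of inputs, so the guarantee of that protocol applies as it stands. What remains is the error of the replacement, which is a three-term calculation for a single user.

Our contributions are the following.

- We prove all three parts for the same mechanisms and estimators as [1]. One conditioning argument replaces both utility analyses (Theorem 2). The privacy proof stays close to the original, but replaces the case analysis by a single interval, and shows that the threshold is also necessary (Theorem 1).
- We show that GLUTF increases the worst-case MSE of a pure mechanism with its standard estimator by a factor of at most 5. We also show that it preserves order-optimality for non-pure mechanisms with an unbiased aggregator (Theorem 3).
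- We recover the order-optimality of the three mechanisms uSS, uUE and uLH of [1], for explicit parameter choices and $\varepsilon\le\max\{1,\log s\}$, where $s\ge2$ is the number of sensitive values (Section 5).

## 2 Preliminaries

### 2.1 Problem Definition and Notations

Each of $n$ users holds a fixed value in a finite set $X$, and users randomize independently. The set $X$ is partitioned into nonempty sets $X_S$ and $X_N$ of sensitive and non-sensitive values, with $|X_S|=s$. The server estimates the frequency vector $\boldsymbol c=(c_x)_{x\in X}$. Let $\theta=\sum_{x\in X_N}c_x$.

We write $\delta_x\in\mathbb R^X$ for the unit vector at $x$, and put $u=\frac1s\sum_{t\in X_S}\delta_t$, so that $\|u\|^2=1/s$. The *histogram* of a list of values is the sum of their unit vectors. Output sets are discrete, and outputs that never occur are deleted.

### 2.2 LDP and Pure LDP

**Definition 1** (LDP [2]). *A mechanism $\mathcal A_{LDP}:X_S\to Y_P$, with $Q_t(y)=\Pr[\mathcal A_{LDP}(t)=y]$, is $\varepsilon$-LDP for $\varepsilon>0$ if $Q_t(y)\le e^\varepsilon Q_{t'}(y)$ for all $t,t',y$.*

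An *aggregator* $Agg$ maps a list $L$ of LDP outputs to an estimate, supported on $X_S$, of the histogram $h$ of their inputs. It maps the empty list to $0$. It is *unbiased* if $E[Agg(L)]=h$ for every list of inputs. It need not be linear.

**Definition 2** (Pure LDP [4]). *Let $s\ge2$, and assign a set $\mathrm{Supp}(y)\subseteq X_S$ to each output $y$. The mechanism is pure, with probabilities $p>q$, if $\Pr[t\in\mathrm{Supp}(\mathcal A_{LDP}(x))]$ equals $p$ when $t=x$ and $q$ when $t\ne x$.*

Summing the LDP inequality over $\{y:t\in\mathrm{Supp}(y)\}$ gives $p\le e^\varepsilon q$. As in [1, 4], a pure mechanism is always used with its standard aggregator

$$Agg(L)_t=\sum_{y\in L}\frac{\mathbb 1[t\in \mathrm{Supp}(y)]-q}{p-q}\qquad(t\in X_S),\tag{1}$$

which is unbiased by Definition 2.

### 2.3 Utility-Optimized LDP

**Definition 3** (ULDP [3]). *A mechanism $\mathcal A$ on $X$ is $(X_S,Y_P,\varepsilon)$-ULDP if:*

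1. *each output outside $Y_P$ can arise from exactly one input, and that input is in $X_N$;*
2. *$\Pr[\mathcal A(x)=y]\le e^\varepsilon\Pr[\mathcal A(x')=y]$ for all $x,x'\in X$ and $y\in Y_P$.*

### 2.4 Utility Metrics

The error of an estimate is $MSE[\hat{\boldsymbol c}]=E\|\hat{\boldsymbol c}-\boldsymbol c\|^2$, in the Euclidean norm. For an LDP mechanism and its aggregator, let $V\in[0,\infty]$ be the least constant such that

$$E\|Agg(L)-h\|^2\le mV\quad\text{for every } m\ge1 \text{ and every list of } m \text{ inputs}.\tag{2}$$

Thus the LDP protocol has MSE at most $V/n$. For a pure mechanism its MSE is exactly $V/n$, because all users contribute the same total variance to Eq. (1).

**Order-optimality.** Put

$$\rho=\frac{se^\varepsilon}{(e^\varepsilon-1)^2},$$

which is $\Theta(s/\varepsilon^2)$ for $\varepsilon\le1$. For $s\ge2$, $\varepsilon\le\max\{1,\log s\}$ and large $n$, the minimax squared error of estimating a distribution on $s$ values under $\varepsilon$-LDP is $\Theta(\rho/n)$ [5]. The lower bound passes to ULDP by restricting the inputs to $X_S$ [3]. Following [1], we therefore call a mechanism of either kind *order-optimal* in this range if its worst-case MSE is $O(\rho/n)$, with a constant independent of $n$, $s$, $|X|$ and $\varepsilon$. For the LDP mechanism this means $V=O(\rho)$. The lower bound only explains the terminology, and no proof below uses it.

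## 3 The Transformation and Its Privacy

We first restate GLUTF [1, Algorithm 1] in two stages. Fix an $\varepsilon$-LDP mechanism $\mathcal A_{LDP}:X_S\to Y_P$, with $Y_P$ labeled disjointly from $X_N$, and a parameter $z\in[0,1]$. Set

$$f=\frac{s}{r+s-1},\qquad r=\begin{cases}p/q&\text{in the pure case},\\ e^\varepsilon&\text{in the non-pure case}.\end{cases}\tag{3}$$

These are the two choices of $f$ in [1, Eqs. (9) and (10)]. In both cases $1<r\le e^\varepsilon$.

**Stage 1: masking.** A user holding $x\in X_S$ sets $x'=x$. A user holding $x\in X_N$ draws $x'$ uniformly from $X_S$ and, independently, draws a type from the following table.

| Type | Probability | Report |
|---|---|---|
| hidden | $f(1-z)$ | $\mathcal A_{LDP}(x')$ |
| paired | $fz$ | $\langle\mathcal A_{LDP}(x'),x\rangle$ |
| bare | $1-f$ | $x$ |

**Stage 2: perturbation.** A sensitive user reports $\mathcal A_{LDP}(x')$. A non-sensitive user sends the report of the chosen type.

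Call the resulting mechanism $\mathcal A$. For $y\in Y_P$, let $M(y)$ and $\bar Q(y)$ be the maximum and the average of $Q_t(y)$ over $t\in X_S$.

**Theorem 1.** *For any $\varepsilon$-LDP mechanism and any $z\in[0,1]$, the mechanism $\mathcal A$ is $(X_S,Y_P,\varepsilon)$-ULDP if and only if*

$$z\le z_{\max}:=1-\sup_{y\in Y_P}\frac{e^{-\varepsilon}M(y)}{f\bar Q(y)}.$$

*Moreover, $z_{\max}\ge\frac{e^\varepsilon-r}{e^\varepsilon+s-1}\ge0$, so an admissible $z$ always exists.*

*Proof.* An output outside $Y_P$ displays its non-sensitive input, which gives the first condition of Definition 3.

Fix $y\in Y_P$. Its probabilities under sensitive inputs lie in $[e^{-\varepsilon}M(y),M(y)]$ and attain the upper end. Its probability under any non-sensitive input is $(1-z)f\bar Q(y)\le M(y)$. The second condition therefore holds exactly when this number is at least $e^{-\varepsilon}M(y)$ for every $y$, that is, when $z\le z_{\max}$.

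Finally, one $Q_t(y)$ equals $M(y)$ and the others are at least $e^{-\varepsilon}M(y)$. Hence

$$f\bar Q(y)=\frac{\sum_tQ_t(y)}{r+s-1}\ge\frac{e^\varepsilon+s-1}{r+s-1}\,e^{-\varepsilon}M(y),$$

which is the stated bound on $z_{\max}$. □

## 4 Aggregation and Utility Analysis

The two estimators of [1] differ in one respect: the server keeps paired reports in the pure case and discards them in the non-pure case. From the reports it keeps, the server collects

- the list $L$ of LDP outputs,
- the number $K$ of bare reports, and
- the histogram $D$ of disclosed non-sensitive values.

Let $a$ and $b$ be the probabilities that a non-sensitive user contributes to $L$ and to $D$, respectively. Then $(a,b)=(f,\,1-f+fz)$ in the pure case, and $(a,b)=(f(1-z),\,1-f)$ in the non-pure case. In both cases $a\le f$ and $b\ge1-f$, and the estimator is

$$n\hat{\boldsymbol c}=Agg(L)-\frac{a}{1-f}Ku+\frac1bD.\tag{4}$$

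The second term removes the expected contribution of the random sensitive values. The third rescales the disclosed counts.

**Agreement with the original estimators.** In the non-pure case, Eq. (4) is [1, Eq. (30)], whose aggregator is ours divided by $n$. In the pure case, $L$ has $n-K$ entries and $\frac{a}{s(1-f)}=\frac{q}{p-q}$. Let $N_t$ count the reports that *support* $t$, meaning that they disclose $t$ or contain an output $y$ with $t\in\mathrm{Supp}(y)$. Eq. (4) then reads

$$\hat c_t=\frac{N_t-nq}{n(p-q)}\quad(t\in X_S),\qquad \hat c_t=\frac{N_t}{nb}\quad(t\in X_N),\tag{5}$$

which is [1, Eq. (21)].

We now analyze Eq. (4). Let $h$ be the histogram of the inputs $x'$ behind the entries of $L$. It is determined by Stage 1.

**Theorem 2.** *If $Agg$ is unbiased, then for every $z\in[0,1]$ the estimate $\hat{\boldsymbol c}$ is unbiased, and*

$$MSE[\hat{\boldsymbol c}]=\frac{E\|Agg(L)-h\|^2}{n^2}+\frac{\theta\kappa}{n}\le\frac1n\Big(V+\frac{2\theta s}{r-1}\Big),\tag{6}$$

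*where $\kappa=a+\frac{a^2}{s(1-f)}+\frac{1-b}{b}$.*

*Proof.* Let $T$ be the right side of Eq. (4) with $Agg(L)$ replaced by $h$. Then

$$n(\hat{\boldsymbol c}-\boldsymbol c)=\big(Agg(L)-h\big)+\big(T-n\boldsymbol c\big).$$

Given Stage 1, the second bracket is constant, and the first is the error of the LDP protocol on a fixed list of at most $n$ inputs. The first bracket thus has conditional mean zero and second moment at most $nV$, and the second moments of the two brackets add.

The vector $T$ is a sum of independent contributions, one per user. A user holding $x\in X_S$ contributes exactly $\delta_x$. A user holding $x\in X_N$ contributes

$$W=I_L\,\delta_{x'}-\frac{a}{1-f}I_K\,u+\frac1bI_D\,\delta_x,$$

where $I_L,I_K,I_D$ indicate whether the user contributes to $L,K,D$. These indicators are independent of $x'$ and have means $a$, $1-f$ and $b$. Therefore $E[W]=au-au+\delta_x=\delta_x$. Since $I_LI_K=0$ and $x\notin X_S$, the three terms of $W$ are orthogonal, so

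$$E\|W-\delta_x\|^2=E\|W\|^2-1=\kappa\le f+\frac{f^2}{1-f}+\frac{f}{1-f}=\frac{2f}{1-f}=\frac{2s}{r-1}.$$

Summing over users shows that $T-n\boldsymbol c$ has mean zero and second moment $n\theta\kappa$. □

To obtain order-optimality, it remains to bound the last term of Eq. (6).

**Theorem 3.** *For a pure LDP mechanism, $MSE[\hat{\boldsymbol c}]\le5V/n$. For a non-pure LDP mechanism with an unbiased aggregator, $MSE[\hat{\boldsymbol c}]\le(V+2\rho)/n$. In either case, if the LDP mechanism with its aggregator is order-optimal and $0\le z\le z_{\max}$, then $\mathcal A$ is an order-optimal ULDP mechanism.*

*Proof.* In the pure case, apply Eq. (2) to one user and keep only the $s-1$ coordinates other than that user's value. Since $1-q\ge p-q$ and $s\ge2$,

$$V\ge(s-1)\frac{q(1-q)}{(p-q)^2}\ge\frac s2\cdot\frac{q}{p-q}=\frac{s}{2(r-1)}.$$

Thus $\frac{2s}{r-1}\le4V$. In the non-pure case, $\frac{2s}{r-1}=\frac{2s}{e^\varepsilon-1}\le2\rho$. Theorem 2 now gives both bounds, and Theorem 1 gives privacy. □

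This completes the proof of the transformation theorem. The following two consequences were not needed for it.

**Preservation of purity.** In the pure case, take $n=1$ in Eq. (5). Unbiasedness says that $\mathcal A(x)$ supports a sensitive $t$ with probability $p$ if $t=x$, and $q$ otherwise. It also says that $\mathcal A(x)$ supports a non-sensitive $t$ with probability $1-f+fz$ if $t=x$, and $0$ otherwise. This is [1, Theorem 5].

**Exact error for non-pure mechanisms.** Suppose that $Agg$ is unbiased and sums a fixed function of each report. Let $v_t$ be its MSE on one user holding $t$. Since $E[h_t]=n(c_t+\theta a/s)$, Eq. (6) becomes

$$MSE[\hat{\boldsymbol c}]=\frac1n\Big(\sum_{t\in X_S}\big(c_t+\tfrac{\theta a}{s}\big)v_t+\theta\kappa\Big).$$

The covariance neglected in [1, Theorem 8] arises entirely from Stage 1, and it is included in $\kappa$.

## 5 Mechanism Instantiation

By Theorem 3, order-optimality can be checked before a mechanism is transformed. Let $s\ge2$, $\varepsilon\le\max\{1,\log s\}$ and $\lambda=e^\varepsilon$. The mechanisms uSS, uUE and uLH are the transforms of the following pure $\varepsilon$-LDP mechanisms, for which we fix convenient parameters.

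- **Subset Selection (SS)** [5, 6] outputs a $k$-subset of $X_S$, where $k=\lceil s/(\lambda+1)\rceil$. Subsets containing the input have weight $\lambda$, and the others have weight $1$. An output supports its elements.
- **Unary Encoding (UE)** [4] outputs one independent bit per value. The bit is $1$ with probability $1/2$ for the input and $1/(\lambda+1)$ for the other values. An output supports the positions of its ones.
- **Local Hashing (LH)** [4] outputs a uniformly random function $H:X_S\to\{1,\dots,g\}$, where $g=\lceil\lambda\rceil$, and a value $j$. The hash of the input has weight $\lambda$, and the other values of $j$ have weight $1$. An output supports $H^{-1}(j)$.

**Utility analysis.** In each case $p-q=\gamma p(1-1/\lambda)$, with the following values.

| | $p$ | $q$ | $\gamma$ |
|---|---|---|---|
| SS | $\frac{k\lambda}{k\lambda+s-k}$ | $\frac{k-p}{s-1}$ | $\frac{s-k}{s-1}$ |
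| UE | $\frac12$ | $\frac1{\lambda+1}$ | $\frac{\lambda}{\lambda+1}$ |
| LH | $\frac{\lambda}{\lambda+g-1}$ | $\frac1g$ | $\frac{g-1}{g}$ |

Every row has $p\ge\frac12$, $\gamma\ge\frac12$ and $p+(s-1)q\le1+s/\lambda$. For SS, these follow from $k\lambda\ge s-k$, $k\le(s+1)/2$ and $k\le1+s/\lambda$. Since $\lambda/s\le e/2$,

$$V=\frac{p(1-p)+(s-1)q(1-q)}{(p-q)^2}\le\frac{16(1+s/\lambda)}{(1-1/\lambda)^2}=16\Big(1+\frac\lambda s\Big)\rho\le38\rho.$$

All three transformed mechanisms are therefore order-optimal for every $z\in[0,z_{\max}]$.

**The choice of $z$ in uLH.** The value $z=\frac{\lambda-1}{\lambda+g-1}$ given in [1, Section 5.3] can exceed $z_{\max}$. Its derivation averages over $H$, although $H$ is part of the report. For example, let $s=g=2$ and $\lambda=3$, so that $f=4/5$ and this value is $z=1/2$. For an injective $H$, the output $\langle H,H(t)\rangle$ has probability $\frac34\Pr[H]$ under input $t$, and $\frac15\Pr[H]$ under a non-sensitive input. The ratio is $15/4>\lambda$. This concerns only the parameter choice and leaves the transformation theorem intact. By Theorem 1, the value $z=\frac{\lambda-r}{\lambda+s-1}$ is always admissible.

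## 6 Related Work

Mangat [7] proposed a binary randomized response in which only respondents with the non-sensitive answer randomize. Murakami and Kawamoto [3] generalized this idea to ULDP. When $r=e^\varepsilon$, the masking stage treats a non-sensitive value as their utility-optimized randomized response does. Their personalized mechanism also places a preprocessing step before a randomizer. Acharya et al. [8] studied the closely related high-low model and gave a Hadamard mechanism whose estimator corrects for the estimated total sensitive mass. Subtracting the expected contribution of random fake data also appears in the work of Arcolezi et al. [9].

The closest work is that of He et al. [1], to whom the transformation, its parameters and both estimators are due. The lower bound on $\bar Q$ in Theorem 1 underlies their Eq. (16), and the inequality $1-q\ge p-q$ is implicit in their proof of Theorem 6. Pure LDP, its aggregator and the bound $p\le e^\varepsilon q$ come from Wang et al. [4]. Our conditioning step is the classical law of total variance. Our contribution is to put both estimators in the form of Eq. (4) and to apply that law between masking and perturbation.

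Yoon et al. [10] later determined the exact asymptotic minimax error under ULDP, using mixtures of block design mechanisms. Their result identifies the optimal constant, which we do not attempt. The theorem proved here concerns a different question, namely what is preserved when a given LDP mechanism is transformed.

## 7 Conclusion

Conditioned on its masking stage, GLUTF is an ordinary run of the underlying LDP protocol. For any unbiased aggregator, its MSE is the error of that run plus a masking term of at most $2\theta s/(n(r-1))$. Together with an interval argument for privacy, this proves the transformation theorem of He et al. without the pure ULDP framework. It also extends the preservation of order-optimality to non-pure mechanisms with an unbiased aggregator.
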